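# A Short Counting Proof of the Width Theorem for Interpolation RBF Networks with Equally Spaced Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*— For Gaussian radial basis function (RBF) networks on an equally spaced grid, with distances measured in grid steps, Huan, Hien, and Tue gave an explicit width that keeps the off-diagonal row sums of the interpolation matrix below a prescribed $q\in(0,1)$. This brief paper proves their theorem, under the same hypotheses, by one finite count. Each node is compared with a neighbor closer to the center, which bounds the row sum in terms of itself. The proof needs no factorization over coordinates, infinite series, integral, or numerical estimate, and it yields the bound $q/2$ in place of $q$.**

***Index Terms*— Contraction transformation, diagonal dominance, double counting, equally spaced nodes, radial basis functions, width parameters.**

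## I. Introduction

Radial basis functions are a standard tool for interpolating functions of several variables [1], and Broomhead and Lowe [2] formulated the method as a neural network. Training a Gaussian interpolation network involves two tasks: choosing the widths and solving a linear system for the output weights. If the widths are small enough, the system is diagonally dominant and fixed-point iteration solves it. The HDH algorithm [3] finds such widths by a search.

For equally spaced nodes, Huan, Hien, and Tue [4] replaced the search by a formula. Their QHDH algorithm rests on [4, Theorem 6], called the width theorem below. Its proof factors a row sum over the coordinates, extends each factor to an infinite series, compares the series with a Gaussian integral, and estimates the resulting constant.

The same sums occur in lattice theory. The shortest earlier route that we know replaces the integral by a geometric series. This standard estimate appears, for example, in Barvinok [5, proof of Lemma 5.4(1)]. The width theorem also follows from a bound of Micciancio and Regev for arbitrary lattices [6, Lemma 3.3]. All three arguments pass to an infinite lattice, decompose it into coordinates or layers, and estimate a series.

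The proof given here stays on the finite grid and sums no series. It uses two facts: a step toward the center lowers the squared distance by at least one, and a node in dimension $n$ has at most $2n$ neighbors. Its devices have precedents. Counting by neighbors is familiar from path counting in percolation [7, Section 1.4]. Bounding the noncentral Gaussian mass by a fraction of the total mass, and then solving for it, is the last step of the proof in [6]. The contribution here is to reach such an inequality directly. The numerical bounds for grids are not claimed as new.

Section II recalls the network and its training iteration. Section III states and proves the width theorem. Section IV compares the proofs, and Section V concludes.

## II. Interpolation RBF Networks and the Training Iteration

This section fixes the notation and explains why the row sums matter.

### A. Interpolation RBF Network

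Let $x^i\in\mathbb R^n$ be distinct nodes with target values $y^i\in\mathbb R$, indexed by a finite set $G$. For a symmetric positive definite matrix $A$, write $\|x\|_A^2=x^TAx$. Given widths $\sigma_i>0$ and a bias $w_0$, the network computes

$$\varphi(x)=w_0+\sum_{i\in G}w_i\varphi_i(x),\qquad \varphi_i(x)=e^{-\|x-x^i\|_A^2/\sigma_i^2}. \tag{1}$$

The matrix $\Phi=(\varphi_i(x^j))_{i,j\in G}$ has unit diagonal. Its off-diagonal row sums are

$$q_i=\sum_{j\in G,\ j\ne i}\varphi_i(x^j). \tag{2}$$

### B. Review of the Training Iteration

Put $\Psi=I-\Phi$, $W=(w_i)_{i\in G}$, and $Z=(y^i-w_0)_{i\in G}$. The conditions $\varphi(x^j)=y^j$ become

$$W=\Psi^TW+Z. \tag{3}$$

The triangle inequality gives $\|\Psi^Tu\|_1\le\sum_i q_i|u_i|$. Hence, if $\max_i q_i<1$, the right-hand side of (3) is a contraction in the $\ell^1$ norm with that ratio, and iterating it converges to the unique weights. When the widths are equal, $\Psi$ is symmetric and the same ratio holds in the maximum norm.

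## III. Equally Spaced Nodes and the New Proof

### A. Width Theorem

Let $n,N_1,\dots,N_n$ be positive integers and $h_1,\dots,h_n$ positive steps. The nodes are

$$x^i=(x_1^0+i_1h_1,\dots,x_n^0+i_nh_n),\qquad i\in G=\prod_{p=1}^n\{1,\dots,N_p\}.$$

As in [4], take $A=\operatorname{diag}(h_1^{-2},\dots,h_n^{-2})$. Then $\|x^j-x^i\|_A$ is the Euclidean distance $|j-i|$ between the indices. For a fixed $i$, definition (2) reads

$$q_i=\sum_{j\in G,\ j\ne i}t^{|j-i|^2},\qquad t=e^{-1/\sigma_i^2}\in(0,1). \tag{4}$$

The following statement contains [4, Theorem 6], whose conclusion is $q_i<q$.

*Theorem 1:* For the grid and norm above, let $q\in(0,1)$ and $i\in G$. If

$$0<\sigma_i\le\left[\ln\frac{6}{\sqrt[n]{1+q}-1}\right]^{-1/2}, \tag{5}$$

then $q_i\le q/2<q$.

*Proof:* For $j\ne i$, take the first coordinate in which $j$ differs from $i$ and move it one unit toward $i$. The resulting index $j'$ lies in $G$, and $|j-i|^2\ge|j'-i|^2+1$. Each $k\in G$ has at most $2n$ neighbors, so it occurs as $j'$ at most $2n$ times. Therefore

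$$q_i\le t\sum_{j\ne i}t^{|j'-i|^2}\le 2nt\sum_{k\in G}t^{|k-i|^2}=2nt\,(1+q_i). \tag{6}$$

Condition (5) rearranges to $(1+6t)^n\le1+q$, so $6nt\le q$ by Bernoulli's inequality. Thus (6) gives $3q_i\le q(1+q_i)\le q+q_i$, that is, $q_i\le q/2$. ∎

*Remark 2:* Inequality (6) also covers larger widths. If

$$\sigma_i\le\bigl[\ln\bigl(2n(1+1/q)\bigr)\bigr]^{-1/2}, \tag{7}$$

then $2nt\le q/(1+q)$. Hence $(1+q)q_i\le q(1+q_i)$, or $q_i\le q$. This is the threshold that [6, Lemma 3.3] gives for the lattice $\mathbb Z^n$.

Conversely, a node with all $2n$ neighbors has $q_i\ge2nt$. For such a node, $q_i\le q$ forces $\sigma_i\le[\ln(2n/q)]^{-1/2}$. The necessary and sufficient bounds on $1/\sigma_i^2$ thus differ by only $\ln(1+q)$.

### B. Discussion on the Proof

The proof does not rely on the product structure of the grid. Suppose that a finite node set carries a graph of maximum degree $d$. Suppose also that every node other than $x^i$ has a neighbor whose squared distance to $x^i$ is smaller by at least one. The count in (6) then gives

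$$q_i\le dt\,(1+q_i). \tag{8}$$

For example, take the points of the planar triangular lattice of unit spacing that lie in a disc centered at $x^i=0$, with the Euclidean norm. For a node $x\ne0$, one of the six unit lattice vectors $u$ makes an angle of at most $30^\circ$ with $x$. Since $|x|\ge1$,

$$|x-u|^2\le|x|^2-\sqrt3\,|x|+1<|x|^2.$$

So $x-u$ is again a node. Squared lengths in this lattice are integers, and hence (8) holds with $d=6$, although the Gaussian does not factor over the lattice coordinates.

## IV. Comparison with Earlier Proofs

Nothing in this section is needed for Theorem 1.

### A. Comparison with the Integral Proof

The proof in [4] begins with

$$1+q_i=\prod_{p=1}^n\sum_{j_p=1}^{N_p}t^{(j_p-i_p)^2}<\Bigl(1+2\sum_{k=1}^\infty t^{k^2}\Bigr)^n. \tag{9}$$

Most of the work then goes into showing that the series is less than $3t$. This takes a shift of the summation index, an integral comparison, the value of the Gaussian integral, the auxiliary bound $\sigma_i<1/\sqrt{\ln2}$, and a numerical evaluation. The proof of Theorem 1 uses neither (9) nor any of these steps.

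### B. Comparison with the Geometric Series Proof

The estimate in [5], applied to the present problem, also begins with (9). It continues with $k^2\ge k$, the sum of a geometric series, and the bound $t<1/6$ implied by (5):

$$1+q_i<\Bigl(1+2\sum_{k=1}^\infty t^{k}\Bigr)^n=\Bigl(1+\frac{2t}{1-t}\Bigr)^n<(1+6t)^n\le1+q. \tag{10}$$

This is already short, and its intermediate bound is somewhat tighter than the one obtained from (6). It still has to factor the row sum, extend the factors to infinite series, majorize and sum them, and control a denominator. The proof of Theorem 1 goes from the definition of $q_i$ to a linear inequality in the single line (6), and needs only Bernoulli's inequality to finish. Table I lists the steps of the three arguments.

**TABLE I. Steps Used in the Proofs**

| Step | Integral [4] | Geometric series [5] | Theorem 1 |
|---|---|---|---|
| Factorization over coordinates | yes | yes | no |
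| Extension to an infinite series | yes | yes | no |
| Evaluation of an integral or series | yes | yes | no |
| Auxiliary numerical bound on $\sigma_i$ or $t$ | yes | yes | no |
| Count of neighbors | no | no | yes |
| Bernoulli's inequality | no | no | yes |

### C. Comparison with the General Lattice Proof

The proof in [6] cuts a lattice into parallel layers in each of $n$ directions. It compares each layer with the central one by an inequality derived from Poisson summation, sums a geometric series, and adds the bounds over the directions. It applies to every lattice, which is much more than the width theorem requires. On the grid, (6) replaces all of these steps and reaches the same threshold (7).

## V. Conclusion

The width theorem of [4] follows from the inequality $q_i\le2nt(1+q_i)$, obtained by moving each node one step toward the center. The argument covers every dimension, every grid size, and unequal widths satisfying (5). At those widths it shows that the training iteration contracts with ratio at most $q/2$, in the $\ell^1$ norm in general and also in the maximum norm when the widths are equal.
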